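# Bandwidth-Free Minimax Inference for the Time-Dependent Partial Area under the ROC Curve with Several Markers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-dependent partial area under the ROC curve (pAUC) measures how well a marker predicts a censored event. When censoring depends on the markers, existing inferences rest on a bandwidth, a censoring model, or convergence rates for nuisance estimators. We assume instead that the hazard is nondecreasing in each marker, and we let the censoring law depend on the markers arbitrarily. Let $w$ be the largest number of subjects among whom none exceeds another on all markers. Under the usual positivity condition, we show that for every configuration of $n$ marker vectors the conditional minimax error for the joint survivor function and for the pAUC curve has exact order $n^{-1/2}+w/n$. A rank-based estimator with no tuning parameter attains this order. A Hoeffding inequality for the estimator gives confidence intervals that are valid at every sample size and have optimal order of length. For two markers, $w$ is the length of a longest decreasing subsequence, which is typically of order $\sqrt n$. The paired comparison posed by Hung and Chiang (2011) can therefore be made at the root-$n$ rate. For three markers this rate is impossible in general. For one marker, the efficient expansion of Akritas (1994) is attainable without smoothness in the marker. If the hazard ordering is weakened to concavity of the ROC curves, no uniformly consistent estimator exists.

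## 1. Introduction

A prognostic marker is useful if it separates patients who will have an event from those who will not. The receiver operating characteristic (ROC) curve records this separation over all thresholds, and it depends on the marker only through its ranks. In practice only small false positive rates are tolerable, so the curve is often summarized by the partial area under it (Dodd and Pepe (2003)). For an event time $T$, Heagerty, Lumley, and Pepe (2000) obtained one curve for each $t$ by regarding $\{T\le t\}$ as the cases and $\{T>t\}$ as the controls.

Hung and Chiang (2011) estimated the resulting time-dependent pAUC when censoring depends on the marker. They derived Gaussian limits from the nearest neighbor estimator of Akritas (1994). Their discussion raises two problems. First, marker-dependent censoring appears to require a bandwidth, and their simulations show that coverage deteriorates when it is poorly chosen. Second, the method cannot compare two markers measured on the same subjects, since censoring must then be allowed to depend on both.

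Later methods use other assumptions in place of the bandwidth. Blanche, Dartigues, and Jacqmin-Gadda (2013) weighted by an estimated conditional censoring law. Breum and Martinussen (2024) gave efficient estimators of the time-dependent AUC, provided that the nuisance estimators converge fast enough. Finite-sample bands for a survivor function are known when censoring is independent (Bitouzé, Laurent, and Massart (1999)) or has a known law (Hultberg, Zachariah, and Ribeiro (2026)). Some restriction is unavoidable (Robins and Ritov (1997)), and in ROC analysis it is natural to require that higher markers mean higher risk. Order restrictions were used by Bladt, Henzi, van den Heuvel, and Ziegel (2026) to estimate conditional distributions from censored data, and by Hore, Soloff, Barber, and Samworth (2025) to construct exact tests of conditional independence.

We determine the cost of marker-dependent censoring when the hazard is ordered. The answer is an observable number, the *width* $w$ of the sample of marker vectors. The smallest attainable error given the markers has order
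$$r_n=n^{-1/2}+w/n \tag{1.1}$$
for every configuration and any fixed number of markers. The same order is attained by confidence intervals whose finite-sample validity needs no smoothness, no censoring model, and no positivity.

Several ingredients have precedents. Our estimator is a version of redistribution to the right (Efron (1967), Malani (1995)) and of risk set imputation (Taylor, Murray, and Hsu (2002)). Antichains were used for lower bounds in isotonic regression by Han, Wang, Chatterjee, and Samworth (2019). Lower bounds that perturb the outcome and observation laws together go back to Robins and Ritov (1997) and Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009). The closest optimality theory is that of Armstrong and Kolesár (2021) for uncensored treatment effects. They also condition on the design, and under a Lipschitz restriction they also find a boundary at two covariates.

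Section 2 presents the estimators and confidence sets. Section 3 gives the matching lower bound and examines the case of one marker. Section 4 treats the paired design, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Estimation and Inferences

Let $T>0$ and $C>0$ be the event and censoring times, $X=\min(T,C)$, and $\delta=I(T\le C)$. The marker vector $Y=(Y^{(1)},\dots,Y^{(d)})$ has continuous marginal distributions, and $n$ independent copies of $(X,\delta,Y)$ are observed. Inequalities between vectors are coordinatewise. Write $S(t,y)=P(T>t,Y>y)$, $S_T(t)=P(T>t)$, and $S_T(t|y)=P(T>t\mid Y=y)$. For a fixed horizon $\tau$ we consider three conditions.

- **(A1)** $T$ and $C$ are independent given $Y$.
- **(A2)** $S_T(t|y')S_T(u|y)\le S_T(t|y)S_T(u|y')$ whenever $y\le y'$ and $0\le u\le t\le\tau$.
- **(A3)** $P(X>\tau\mid Y=y)\ge g>0$ for all $y$.

Condition (A2) says that the hazard is nondecreasing in each marker. It holds in proportional and additive hazards models with nonnegative, possibly time-varying, coefficients. It allows jumps in both $t$ and $y$. Below, $c$ denotes a positive universal constant, and $\lesssim$ hides a factor depending only on $g$ and $d$.

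### 2.1 Estimation

Let $P_Y$ and $E_Y$ denote probability and expectation given $Y_1,\dots,Y_n$, and put $S_i(t)=S_T(t|Y_i)$. The conditional counterparts of $S$ and $S_T$ are
$$\bar S(t,y)=\frac1n\sum_{i=1}^nS_i(t)I(Y_i>y),\qquad \bar S_T(t)=\frac1n\sum_{i=1}^nS_i(t).$$

We first express the pAUC in a form that involves no quantile. Fix $t$ and a marker $k$ with distribution function $F_k$. Let
$$V=1-F_k(Y^{(k)}),\quad H(u)=P(V\le u,T>t),\quad s=H(1),\quad K(v)=\int_0^vH(u)\,du .$$
At threshold $u$, the false and true positive rates are $H(u)/s$ and $\{u-H(u)\}/(1-s)$. Hence the pAUC over false positive rates in $[0,\alpha]$ is $\int_0^{\alpha s}\{H^{-1}(x)-x\}dx/\{s(1-s)\}$. By convex duality, as in Rockafellar and Uryasev (2000), it equals
$$\theta^{(k)}_t(\alpha)=\Theta_\alpha(s,K):=\frac{\sup_{0\le v\le1}\{\alpha sv-K(v)\}-\alpha^2s^2/2}{s(1-s)}. \tag{2.1}$$

Let $\rho_i$ be the rank of $Y_i^{(k)}$ from the top, and let $h_i$ be the uniform distribution function on $[(\rho_i-1)/n,\rho_i/n]$. A vector $p\in[0,1]^n$ of control probabilities gives
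$$H_p=\frac1n\sum_ip_ih_i,\quad s_p=H_p(1),\quad K_p(v)=\int_0^vH_p,\quad \theta[p]=\Theta_\alpha(s_p,K_p). \tag{2.2}$$
We set $\theta[p]=0$ if $s_p\in\{0,1\}$. In all cases $\theta[p]\in[0,\alpha]$. The choice $p_i=S_i(t)$ defines $\bar H$, $\bar K$, and the conditional pAUC $\bar\theta_t^{(k)}(\alpha)$.

A set of subjects is a *chain* if any two of their marker vectors are comparable, and an *antichain* if no two are. The width $w$ is the size of a largest antichain. By the theorem of Dilworth (1950), the subjects can be partitioned into $w$ chains. We fix such a partition, using only the ranks of the markers. It can be computed by bipartite matching.

Call subject $j$ *resolved* if $\delta_j=1$ or $X_j>\tau$. Starting from subject $i$, apply the following rule.

> While the current subject $j$ is unresolved, move to the nearest subject above $j$ in its chain whose observed time exceeds $X_j$. Stop if there is none.

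Let $J_i^-$ be the last subject reached. Define $J_i^+$ in the same way, moving down the chain. Put
$$T_i^-=X_{J_i^-},\qquad T_i^+=\begin{cases}X_{J_i^+}&\text{if }J_i^+\text{ is resolved},\\ \infty&\text{otherwise},\end{cases}\qquad Z_i^\pm(t)=I(T_i^\pm>t). \tag{2.3}$$
Thus $T_i^-$ completes a censored lifetime from subjects at higher risk, and $T_i^+$ completes it from subjects at lower risk. Our estimators are
$$\widehat S^\pm(t,y)=\frac1n\sum_iZ_i^\pm(t)I(Y_i>y),\qquad \widehat\theta_t^{(k)}(\alpha)=\theta\big[\{Z^-(t)+Z^+(t)\}/2\big].$$
They are invariant under strictly increasing transformations of each marker, and they reduce to empirical estimators when there is no censoring.

Write $D(t)=S_T(t)\{1-S_T(t)\}$ and $\bar D(t)=\bar S_T(t)\{1-\bar S_T(t)\}$. All suprema in $t$ are over $[0,\tau]$.

**Theorem 1.** *Under (A1)–(A3), for every configuration of the markers,*
$$E_Y\sup_{t,y}|\widehat S^\pm(t,y)-\bar S(t,y)|\le c\sqrt{\frac d{g^3n}}+\frac{\log(e/g)}g\,\frac wn, \tag{2.4}$$
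$$E_Y\sup_{t,\alpha,k}\bar D(t)\,|\widehat\theta_t^{(k)}(\alpha)-\bar\theta_t^{(k)}(\alpha)|\lesssim r_n. \tag{2.5}$$
*With $S,\theta,D$ in place of $\bar S,\bar\theta,\bar D$, both unconditional expectations are $\lesssim n^{-1/2}+E(w)/n$.*

### 2.2 Finite-Sample Inference Procedures

The completed lifetimes are dependent, because several subjects may end at the same place. The amount of sharing is measured by the observable quantities
$$Q^\pm=\sum_{j=1}^n\big(\#\{i:J_i^\pm=j\}\big)^2 .$$
The next result says that the inequality of Hoeffding (1963) holds in one direction for each completion, as if these multiplicities had been fixed in advance.

**Theorem 2.** *Assume only (A1) and (A2). Let $t\le\tau$, $\eta\ge0$, and $f_1,\dots,f_n\in[0,1]$ depend at most on the markers. Then*
$$\begin{aligned}
E_Y\exp\Big[\eta\sum_if_i\{Z_i^-(t)-S_i(t)\}-\frac{\eta^2Q^-}8\Big]&\le1,\\
E_Y\exp\Big[\eta\sum_if_i\{S_i(t)-Z_i^+(t)\}-\frac{\eta^2Q^+}8\Big]&\le1.
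\end{aligned}\tag{2.6}$$

Let $H^\pm,s^\pm,K^\pm$ be given by (2.2) with $p=Z^\pm(t)$. For constants $\ell\ge1$ and $\epsilon_0\ge0$ specified below, put
$$\epsilon^\pm=\Big(1+\frac{Q^\pm}n\Big)\sqrt{\frac{\ell}{8n}}+\epsilon_0,\qquad \mathcal S=[s^--\epsilon^-,\,s^++\epsilon^+]\cap(0,1),$$
and define
$$\mathcal I_t^{(k)}(\alpha)=\Big[\inf_{s\in\mathcal S}\Theta_\alpha(s,K^++\epsilon^+),\ \sup_{s\in\mathcal S}\Theta_\alpha(s,K^--\epsilon^-)\Big]\cap[0,\alpha]. \tag{2.7}$$
Coverage statements refer to times at which both cases and controls have positive probability.

**Theorem 3.** *Assume (A1) and (A2), and let $0<\varsigma<1$. The following hold for every $n$.*

*(a) Fix $t$, and take $\ell=\log(6d/\varsigma)$ and $\epsilon_0=0$. With $P_Y$-probability at least $1-\varsigma$, $\bar\theta_t^{(k)}(\alpha)\in\mathcal I_t^{(k)}(\alpha)$ for all $\alpha$ and $k$.*

*(b) Take instead $\epsilon_0=\sqrt{2\pi/n}+\sqrt{2\ell/n}$. With probability at least $1-\varsigma$, $\theta_t^{(k)}(\alpha)\in\mathcal I_t^{(k)}(\alpha)$ for all $\alpha$ and $k$.*

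*(c) If $\ell=\log\{6d(n+2)/\varsigma\}$ and $2/n$ is added to $\epsilon_0$, then (a) and (b) hold simultaneously for all $t\le\tau$.*

*(d) If (A3) also holds, then in each case the lengths satisfy*
$$E_Y\sup_{t,\alpha,k}\bar D(t)\,|\mathcal I_t^{(k)}(\alpha)|\lesssim\sqrt{\ell/n}+w/n.$$
*The same bound holds unconditionally with $D$ and $E(w)$.*

Neither the estimators nor the intervals use $g$.

## 3. Optimality Studies

The width cannot be removed from Theorem 1 for any configuration. Fix $t\in(0,\tau]$. Let $\mathcal P$ consist of the conditional laws of $(T,C)$ given $Y$ that satisfy (A1)–(A3) with $g=1/5$ and have $2/5\le S_T(t|y)\le3/5$ for all $y$.

**Theorem 4.** *For every $n\ge16$, every $d$, every configuration of markers without ties, and every $k$,*
$$\inf_{\check\theta}\ \sup_{\mathcal P}\ P_Y\Big\{\max_{\alpha\in\{1/2,1\}}|\check\theta(\alpha)-\bar\theta_t^{(k)}(\alpha)|\ge c\,r_n\Big\}\ge\frac13, \tag{3.1}$$
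*where the infimum is over all estimators. The same bound holds for estimating $\bar S_T(t)$.*

Theorems 1 and 4 together show that (1.1) is the minimax order. They also determine the optimal length of confidence intervals. Suppose that two intervals cover the two targets in (3.1) jointly with probability at least $0.9$ throughout $\mathcal P$. Apply (3.1) to their midpoints. Under some law, the longer interval then has length at least $2cr_n$ with probability above $1/5$. So the intervals in Theorem 3(a) have optimal order.

For one marker, $w=1$, and the efficient variance can be reached as well. Sort the subjects by the marker and cut them into consecutive blocks with sizes between $m$ and $2m$, where $m=\lceil n^{1/4}\rceil$. Any $m$ with $m/\log n\to\infty$ and $m/\sqrt n\to0$ serves equally well. Let $\widetilde S_B$ be the Kaplan–Meier estimator of block $B$, and put $\widetilde S(t,y)=n^{-1}\sum_B\sum_{i\in B}\widetilde S_B(t)I(Y_i>y)$. Define
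$$\Lambda_i=-\log S_i,\qquad M_i(t)=\delta_iI(X_i\le t)-\Lambda_i(t\wedge X_i),\qquad b_i(u)=P_Y(X_i\ge u),$$
and $\xi_i(t)=-S_i(t)\int_0^tb_i^{-1}dM_i$.

**Theorem 5.** *Let $d=1$, assume (A1)–(A3), and let $S_T(t|y)$ be continuous in $t$. Then*
$$\sup_{t,y}\Big|\widetilde S(t,y)-\frac1n\sum_i\{S_i(t)+\xi_i(t)\}I(Y_i>y)\Big|=o_p(n^{-1/2}). \tag{3.2}$$

Akritas (1994) obtained this expansion for his estimator under smoothness conditions and showed that it is efficient in the model without order restrictions. It is the starting point of the asymptotic theory of Hung and Chiang (2011). In Theorem 5 the censoring law need only be measurable in $y$.

One might hope to replace (A2) with a weaker condition:

- **(A2′)** $S_T(t|y)$ is nonincreasing in $y$ for each $t\le\tau$.

For one marker, (A2′) means that every time-dependent ROC curve is concave. It does not suffice, even for uniform consistency.

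**Theorem 6.** *Let $d=1$ and let $Y$ be uniform on $[0,1]$. For every $n$ and every estimator $\check\theta$, some law satisfying (A1), (A2′), and (A3) with $g=1/4$ has*
$$P\{|\check\theta-\theta^{(1)}_\tau(1)|\ge1/366\}\ge1/3 .$$

## 4. The Paired Design

Two markers measured on the same subjects are compared through $\gamma_\alpha(t)=\theta_t^{(1)}(\alpha)-\theta_t^{(2)}(\alpha)$. We estimate it by $\widehat\gamma_\alpha(t)=\widehat\theta_t^{(1)}(\alpha)-\widehat\theta_t^{(2)}(\alpha)$. With the constants of Theorem 3(b), the set of differences
$$\mathcal J_t(\alpha)=\{a-b:\ a\in\mathcal I_t^{(1)}(\alpha),\ b\in\mathcal I_t^{(2)}(\alpha)\} \tag{4.1}$$
covers $\gamma_\alpha(t)$ for all $\alpha$ with probability at least $1-\varsigma$. This holds for every $n$, under (A1) and (A2) alone. The constants of Theorem 3(c) turn (4.1) into a simultaneous band over time.

When $d=2$, list the subjects in increasing order of the first marker. An antichain is then a decreasing subsequence of the second marker. The width and an optimal chain partition are found by patience sorting in $O(n\log n)$ operations. For independent markers, the solution of Ulam's problem gives $E(w)\sim2\sqrt n$; see Aldous and Diaconis (1999). The two terms of (1.1) thus have the same order, and two is the largest number of markers for which the root-$n$ rate is generally available.

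**Theorem 7.** *(a) Let $d=2$ and assume (A1)–(A3). Suppose that the law of $Y$ is at most $M$ times a product of two continuous probability laws. Then $E(w)\le2e\sqrt{Mn}+1$, and*
$$E\sup_{t,\alpha}D(t)|\widehat\gamma_\alpha(t)-\gamma_\alpha(t)|\lesssim\sqrt{\frac Mn},\qquad E\sup_{t,\alpha}D(t)|\mathcal J_t(\alpha)|\lesssim\sqrt{\frac{M+\ell}n}.$$

*(b) Let $d\ge3$, let $Y$ be known to be uniform on $[0,1]^d$, and fix $t\in(0,\tau]$. There is a $c_d>0$ such that, for all large $n$,*
$$\inf_{\check\gamma}\ \sup_{\mathcal P}\ P\big\{|\check\gamma-\gamma_1(t)|\ge c_d\,n^{-2/(d+2)}\big\}\ge\frac13 .$$

The condition in (a) holds for every bounded copula density and every nondegenerate bivariate normal law. Part (b) is unconditional, so the loss of the root-$n$ rate is not caused by conditioning on the markers.

## 5. Discussion

When the hazard is ordered, marker-dependent censoring requires no bandwidth. Apart from constants, its cost is $w/n$, which can be computed before any outcome is seen. The proof of Theorem 2 conditions on all censoring times. The coverage statements therefore remain valid if these times are dependent across subjects, provided that they are jointly independent of the event times given the markers.

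The results have several limitations. The constants in (2.7) are conservative, and we have not studied the intervals numerically. The band in Theorem 3(c) carries a factor $\sqrt{\log n}$ that is absent from the estimation bound (2.5). The rate statements need (A3), although coverage does not. Finally, for $d\ge3$ uniform markers, $w$ has order $n^{1-1/d}$ (Brightwell (1992)), so the conditional minimax rate is $n^{-1/d}$. For the unconditional problem in these dimensions, we have not closed the gap between this rate and that of Theorem 7(b).

## APPENDIX

**Preliminary Bounds.** Suppose that $\Theta=\Theta_\alpha(s,K)\in[0,1]$. Let $\Theta'=\Theta_\alpha(s',K')$ and $\Delta=\max(|s-s'|,\|K-K'\|_\infty)$. The two numerators in (2.1) differ by at most $3\Delta$, and the denominators by at most $\Delta$. Hence $s'(1-s')|\Theta'-\Theta|\le4\Delta$, and
$$s(1-s)\min(1,|\Theta'-\Theta|)\le5\Delta. \tag{A.1}$$
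This is also true if $s'\in\{0,1\}$, since then $s(1-s)\le\Delta$. If the two pairs come from functions $H$ and $H'$, then $\Delta\le\|H-H'\|_\infty$. For functions of the form (2.2), this norm is attained at a multiple of $1/n$. Therefore
$$\|H^\pm-\bar H\|_\infty\le\sup_y|\widehat S^\pm(t,y)-\bar S(t,y)|. \tag{A.2}$$

Let $G_n$ be the empirical distribution function of the $V_i$, and let $e_n(t)=\sup_u|n^{-1}\sum_iS_i(t)I(V_i\le u)-H(u)|$. The average in this expression is $\bar H(G_n(u))$, the function $\bar H$ is 1-Lipschitz, and $e_n(0)=\sup_u|G_n(u)-u|$. Thus
$$\|\bar H-H\|_\infty\le e_n(t)+e_n(0)\le2\sup_{t,y}|\bar S(t,y)-S(t,y)|. \tag{A.3}$$

We also use a standard bound for Vapnik–Chervonenkis classes (van der Vaart and Wellner (1996), Sections 2.2 and 2.6). For $N$ fixed points in $d+1$ dimensions carrying independent random signs, the expected supremum over upper orthants of the absolute signed count is at most $c\sqrt{dN}$.

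**Proof of Theorem 2.** Condition on the markers and on $C_1,\dots,C_n$. By (A1), the $T_j$ remain independent with survivor functions $S_j$. Let $0=u_0<\dots<u_L=t$ include every $C_j\le t$, and put $v_j(u)=S_j(t)/S_j(u)$. This ratio is used only when $T_j>u$, so its denominator is almost surely positive.

Give subject $i$ a token of mass $f_i$ and value $S_i(t)$. The tokens held by one subject form a *pile* and share a common value. For $l=1,\dots,L$, perform two steps.

1. *Failure step.* Each unfrozen pile is held by a subject $j$ with $X_j>u_{l-1}$. Replace its value $v_j(u_{l-1})$ by $v_j(u_l)$ if $T_j>u_l$. Otherwise freeze it with value 0.
2. *Transfer step.* Each unfrozen pile whose holder has $C_j=u_l$ moves to the nearest subject $j'$ in the prescribed direction with $X_{j'}>u_l$. It takes the value $v_{j'}(u_l)$ and merges with the pile there. If no such $j'$ exists, freeze it with value 0 for $Z^-$ and value 1 for $Z^+$.

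In the failure step $C_j\ge u_l$, so the failures are observed ones. The tokens therefore follow the rule in Section 2.1, and the final value of token $i$ is $Z_i^\pm(t)$.

Put $\zeta=\eta$ for $Z^-$ and $\zeta=-\eta$ for $Z^+$. Define
$$\phi(W,v)=\log(1-v+ve^{\zeta W})-\zeta^2W^2/8,$$
and let $\Phi$ be the sum of $\phi(\text{mass},\text{value})$ over all piles, frozen or not.

Consider a failure step. Given the past, the new values of distinct piles are independent, and each has the old value as its mean. Since $e^{\phi(W,v)}$ is affine in $v$, the expectation of $e^\Phi$ does not change.

Consider next a transfer. For $Z^-$, the value of the moving pile cannot increase, by (A2), and $\phi$ is nondecreasing in $v$. For $Z^+$, the value cannot decrease, and $\phi$ is nonincreasing in $v$. The same holds when the pile is frozen. So the change of value does not increase $\Phi$. The second derivative in $W$ of the logarithm is $\zeta^2$ times a Bernoulli variance, hence at most $\zeta^2/4$. Thus $\phi(\cdot,v)$ is concave and vanishes at zero, which gives
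$$\phi(W+W',v)\le\phi(W,v)+\phi(W',v),\qquad \phi(W,v)\le\zeta Wv.$$
By the first inequality, merging does not increase $\Phi$ either.

By the second inequality, the initial value of $\Phi$ is at most $\zeta\sum_if_iS_i(t)$. At the end all values are 0 or 1, so
$$\Phi=\zeta\sum_if_iZ_i^\pm(t)-\frac{\zeta^2}8\sum_{\text{piles}}W^2.$$
Tokens in the same pile have the same $J_i^\pm$, and $f_i\le1$, so $\sum W^2\le Q^\pm$. This proves (2.6) given the censoring times. Averaging over them completes the proof. ∎

**Proof of Theorem 1.** Number the members of each chain consecutively in the direction of travel. A token never passes or leaves a subject with $X>\tau$. Under $P_Y$ the events $\{X_j>\tau\}$ are independent, and each has probability at least $g$.

*Bias.* Put $\lambda_j=-\log S_j(\tau)\in[0,\log(1/g)]$. If $Y_j\le Y_{j'}$, then $q=S_{j'}/S_j$ is nonincreasing by (A2), and $q(0)=1$. For $u\le t\le\tau$ it follows that
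$$0\le v_j(u)-v_{j'}(u)=v_j(u)\{1-q(t)/q(u)\}\le1-q(\tau)\le\lambda_{j'}-\lambda_j.$$
Failure steps preserve the expected value of a token. So $E_YZ_i^\pm(t)-S_i(t)$ is the expected total change of its value in transfer steps.

Consider a chain $1,\dots,N$. Token $i$ crosses the link between $l$ and $l+1$ only if $l\ge i$ and $X_i,\dots,X_l\le\tau$. It is frozen in a transfer step only if $X_i,\dots,X_N\le\tau$. Hence
$$|E_YZ_i^\pm(t)-S_i(t)|\le\sum_{l=i}^{N-1}(1-g)^{l-i+1}|\lambda_{l+1}-\lambda_l|+(1-g)^{N-i+1}.$$
The $\lambda_l$ are monotone along the chain. Summing over $i$ and then over the $w$ chains gives
$$\sup_t\sum_{i=1}^n|E_YZ_i^\pm(t)-S_i(t)|\le wg^{-1}\log(e/g). \tag{A.4}$$

*Fluctuation.* Let $R_i$ be the distance from $i$ to the first subject at or after $i$ who has $X>\tau$ or ends the chain. Then $P_Y(R_i=r)\le(1-g)^r$. The process $I(R_i=r)Z_i^\pm(\cdot)$ depends only on subjects $i,\dots,i+r$ of that chain.

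For fixed $r$, divide all subjects into $r+1$ classes by their position in their chain modulo $r+1$. Within a class $A$ these processes are independent. Symmetrization, the orthant bound, and Jensen's inequality give
$$E_Y\sup_{t,y}\Big|\sum_{i\in A}I(Y_i>y)\big[I(R_i=r)Z_i^\pm(t)-E_Y\{I(R_i=r)Z_i^\pm(t)\}\big]\Big|\le c\sqrt{d|A|(1-g)^r}.$$
Summing over the classes and over $r$ yields at most $c\sqrt{dn}\sum_{r\ge0}\sqrt{r+1}\,(1-g)^{r/2}$, which is bounded by a universal multiple of $\sqrt{dn/g^3}$. Together with (A.4), this proves (2.4). Then (A.1) and (A.2) give (2.5).

Finally, $\bar S$ is the conditional expectation, given the markers, of the empirical survivor function of $(T_i,Y_i)$. Jensen's inequality, symmetrization, and the orthant bound give $E\sup|\bar S-S|\le c\sqrt{d/n}$. The unconditional statements follow from (A.1)–(A.3). ∎

**Proof of Theorem 3.** (a) Fix $k$, take $\eta=\sqrt{8\ell/n}$, and put
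$$\mathcal E(u)=\exp[\eta n\{H^-(u)-\bar H(u)\}-\eta^2Q^-/8].$$
Theorem 2 with $f_i=h_i(u)$ gives $E_Y\mathcal E(u)\le1$. Outside an event of probability at most $2e^{-\ell}$, both $\mathcal E(1)$ and $\int_0^1\mathcal E$ are therefore at most $e^\ell$. Jensen's inequality on $[0,v]$ then gives, for all $v\in(0,1]$,
$$\eta n\{K^-(v)-\bar K(v)\}\le v\{\eta^2Q^-/8+\ell+\log(1/v)\}\le\eta^2Q^-/8+\ell,$$
where the last step uses $\ell\ge1$. Hence $\bar K\ge K^--\epsilon^-$. The bound on $\mathcal E(1)$ gives $\bar S_T(t)\ge s^--\epsilon^-$. The upper bounds follow in the same way from $Z^+$. The total failure probability over all $k$ is at most $4de^{-\ell}$. Since $\Theta_\alpha(s,K)$ is nonincreasing in $K$, (a) follows.

(b) Let $V_i^*=V_i$ if $T_i>t$, and $V_i^*=2$ otherwise. By Jensen's inequality, $Ee_n(t)$ is at most the expected Kolmogorov distance between the empirical and true laws of the $V_i^*$. That distance exceeds $x$ with probability at most $2e^{-2nx^2}$ (Massart (1990)). Integration gives $E\{e_n(t)+e_n(0)\}\le\sqrt{2\pi/n}$.

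Changing one marker vector changes $e_n(t)+e_n(0)$ by at most $2/n$. The bounded differences inequality (McDiarmid (1989)) and (A.3) give $P(\|\bar H-H\|_\infty>\epsilon_0)\le e^{-\ell}$. The total failure probability is now at most $5de^{-\ell}\le\varsigma$.

(c) By right continuity, there is a grid $0=t_0<\dots<t_L=\tau$, depending only on the markers, with $L\le n+1$ and $\bar S_T(t_l)-\bar S_T(t_{l+1}-)\le1/n$. Show the time as a subscript. For $t_l\le t<t_{l+1}$, monotonicity gives
$$H_t^--\bar H_t\le H_{t_l}^--\bar H_{t_l}+\frac1n,\qquad \bar H_t-H_t^+\le\bar H_{t_{l+1}-}-H_{t_{l+1}-}^++\frac1n.$$
By Fatou's lemma, (2.6) also holds at left limits. So each one-sided argument in (a) is needed at no more than $n+2$ times, including $\tau$. A grid built from $S_T$ extends the bound in (b) in the same way, at a further cost of $1/n$; at left limits, use $T_i\ge t$ in the definition of $V_i^*$. The total failure probability is at most $(4d+2d)(n+2)e^{-\ell}=\varsigma$.

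(d) Suppose that $i<i'$ lie in one chain and $J_i^\pm=J_{i'}^\pm$. Then $X_i,\dots,X_{i'-1}\le\tau$. Counting pairs gives $E_YQ^\pm\le n\{1+2(1-g)/g\}\le2n/g$. Every pair $(s,K)$ used in (2.7) lies within
$$\max_\pm\|H^\pm-\bar H\|_\infty+\epsilon^-+\epsilon^+$$
of $(\bar S_T(t),\bar K)$. The claim follows from (A.1), (A.2), and (2.4), with (A.3) for the unconditional version. ∎

**Proof of Theorem 4.** Let $T\in\{t,2\tau\}$ and $C\in\{t/2,3\tau\}$ be conditionally independent. Write $p(y)=P(T=2\tau\mid y)$ and $\beta(y)=P(C=3\tau\mid y)$. The three possible observations have probabilities $1-\beta$, $\beta(1-p)$, and $\beta p$. Let $\varepsilon\le1/10$. The law belongs to $\mathcal P$ if $\beta\ge1/2$, $p$ is nonincreasing, and $|p-1/2|\le\varepsilon$.

*Sensitivity of the pAUC.* Put $p_i=p(Y_i)$, and let $U_i$ have distribution function $h_i$. The slope of $H_p$ is within $\varepsilon$ of $1/2$. The supremum in (2.1) is thus attained at a unique point $v^*=\alpha+O(\varepsilon)$. By the envelope theorem, $n$ times the derivative of the numerator with respect to $p_i$ is $\alpha v^*-E(v^*-U_i)_+-\alpha^2s_p$. For the denominator it is $1-2s_p=O(\varepsilon)$. Therefore
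$$n\frac{\partial\theta[p]}{\partial p_i}=4\{\alpha^2/2-E(\alpha-U_i)_+\}+O(\varepsilon), \tag{A.5}$$
with a universal constant in the remainder.

Divide the subjects into three classes according as $EU_i<7/16$, $EU_i>9/16$, or neither. For $\alpha=1$, the expression in braces is $EU_i-1/2$. It is below $-1/16$ in the first class and above $1/16$ in the second. In the third class $U_i\ge13/32$, because $n\ge16$, so for $\alpha=1/2$ the expression is at least $1/32$. Now fix a sufficiently small universal $\varepsilon$. Each class then has an $\alpha\in\{1/2,1\}$ for which (A.5) has constant sign and absolute value at least $1/16$ throughout the class.

*The term $n^{-1/2}$.* Take $\beta=1$. Compare $p\equiv1/2$ with the function that is lowered by $\varepsilon/\sqrt n$ above the threshold of marker $k$ defining the first class. This class has at least $n/3$ members, so the two AUCs differ by at least $\varepsilon/(48\sqrt n)$. The Kullback–Leibler divergence is at most $4\varepsilon^2$. By Pinsker's inequality, the total variation distance is below $1/3$. Under one of the two laws, any estimator therefore errs by at least $\varepsilon/(96\sqrt n)$ with probability at least $1/3$.

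*The term $w/n$.* Some class contains an antichain $A$ with $|A|\ge w/3$. Use the corresponding $\alpha$. Away from the marker vectors of $A$, put $\beta=1$, and put $p=1/2-\varepsilon$ at points above a member of $A$ and $p=1/2+\varepsilon$ elsewhere. Since $A$ is an antichain, $p$ is nonincreasing whatever values in $[1/2-\varepsilon,1/2+\varepsilon]$ it takes on $A$.

On $A$, compare the two specifications
$$(p_i,\beta_i)=\Big(\frac12+\frac\varepsilon3,\ \frac34\Big)\qquad\text{and}\qquad(p_i,\beta_i)=\Big(\frac12+\varepsilon\sigma_i,\ \frac{3+\sigma_i}4\Big), \tag{A.6}$$
where the $\sigma_i$ are independent uniform signs. Both have $E\beta_i=3/4$ and $E\beta_ip_i=3/8+\varepsilon/4$. After averaging over the signs, they give exactly the same distribution of the data.

Let $\theta^\circ$ and $H^\circ$ correspond to $p_i=1/2$ on $A$, and let $b=\varepsilon|A|/(144n)$. By (A.5), the pAUC under the first specification differs from $\theta^\circ$ by at least $3b$. Under the second, $E|H_p(u)-H^\circ(u)|\le\varepsilon\sqrt{|A|}/n$ for each $u$. The distance $\Delta$ in (A.1) is at most $|H_p(1)-H^\circ(1)|+\int_0^1|H_p-H^\circ|$. Hence $E|\theta[p]-\theta^\circ|\le c\varepsilon\sqrt{|A|}/n$.

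If $w$ exceeds a universal constant, Markov's inequality shows that $|\theta[p]-\theta^\circ|\le b$ with probability at least $2/3$. On this event the two targets are at least $2b$ apart. The probabilities of an error of at least $b$ under the two specifications thus sum to at least $2/3$. If $w$ does not exceed that constant, the preceding bound of order $n^{-1/2}$ already suffices.

Taking the larger of the two bounds proves (3.1). The same proof applies to $\bar S_T(t)=s_p$, for which $n\,\partial s_p/\partial p_i=1$. ∎

**Proof of Theorem 5.** By (A2), the measures $d\Lambda(\cdot|y)$ on $[0,\tau]$ increase with $y$. By (A3), they are dominated by their limit $\nu$, whose mass is at most $\log(1/g)$.

Condition on the markers. Let $S_B$ and $\Lambda_B$ belong to the lowest member of block $B$. Let $\omega_B$ be the range of $\Lambda_i(\tau)$ over $B$, so that $\sum_B\omega_B\le\log(1/g)$. Put $N_B(u)=\sum_{i\in B}I(X_i\ge u)$, and define the bounded predictable process
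$$a_B(u)=\frac{|B|\,\widetilde S_B(u-)}{S_B(u)N_B(u)}\,I\{N_B(u)\ge g|B|/2\}.$$
The event $\Omega_B=\{N_B(\tau)\ge g|B|/2\}$ fails with probability at most $e^{-gm/8}$. So all the $\Omega_B$ hold with probability tending to one.

On $\Omega_B$, the Duhamel identity for product integrals (Gill and Johansen (1990)) reads
$$\widetilde S_B(t)-S_B(t)=-\frac{S_B(t)}{|B|}\sum_{i\in B}\int_0^ta_B(u)\{dM_i(u)+I(X_i\ge u)\,d(\Lambda_i-\Lambda_B)(u)\}. \tag{A.7}$$
The martingale part has second moment $O(1/m)$, and the other part is $O(\omega_B)$. Also, $N_B(u)/|B|$ has mean $|B|^{-1}\sum_{j\in B}b_j(u)$ and variance at most $1/m$. For $i\in B$ it follows that
$$E_Y\{a_B(u)-b_i(u)^{-1}\}^2\lesssim\frac1m+\omega_B+\frac1{|B|}\sum_{j\in B}|b_j(u)-b_i(u)|. \tag{A.8}$$

Put $\mu_B(t)=\sum_{i\in B}\int_0^t(a_B-b_i^{-1})dM_i$. We have $|S_i-S_B|\le\omega_B$ in $B$, and $\int_0^tb_i^{-1}dM_i$ is bounded. So (A.7) gives
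$$\sum_{i\in B}\{\widetilde S_B(t)-S_i(t)-\xi_i(t)\}=-S_B(t)\mu_B(t)+O(m\omega_B).$$
A threshold $y$ cuts at most one block, which contributes $O(m)$. Number the blocks in increasing order. Since $S_B(t)$ is monotone in $B$, summation by parts shows that, on $\bigcap_B\Omega_B$, $n$ times the left side of (3.2) is
$$\lesssim m+\max_l\sup_t\Big|\sum_{B\le l}\mu_B(t)\Big|.$$
The $\mu_B$ are independent martingales. Apply Doob's inequality first in $l$ and then in $t$. By (A.8), the second moment of the last maximum is at most
$$16\sum_BE_Y\mu_B(\tau)^2\lesssim\frac nm+m+\Gamma_n,\qquad \Gamma_n=\sum_B\frac1{|B|}\sum_{i,j\in B}\|b_i-b_j\|_{L^1(\nu)}.$$

It remains to show that $\Gamma_n=o_p(n)$. The map $y\mapsto P(X\ge\cdot\mid y)$ is bounded and measurable, with values in the separable space $L^1(\nu)$. For any $\varepsilon>0$, it can be approximated within $\varepsilon$ in mean by a bounded map that is constant on each of finitely many intervals. Only a bounded number of blocks meet two of these intervals. The triangle inequality gives $E\Gamma_n\le2n\varepsilon+O(m)$. Since $\varepsilon$ is arbitrary and $m=o(\sqrt n)$, (3.2) follows. ∎

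**Proof of Theorem 6.** For $Y\le1/2$, put $T=2\tau$ and $C=3\tau$. Divide $(1/2,1]$ into $N$ equal cells. Give cell $z$ three times $t_{z1}<t_{z2}<t_{z3}$ in $(0,\tau)$, such that all times of a higher cell precede all times of a lower cell.

In cell $z$, let $T$ equal $t_{z1}$, $t_{z3}$, or $2\tau$ with probabilities $x$, $q-x$, and $1-q$. Independently, let $C$ equal $t_{z2}$ with probability $1-\beta$, and $3\tau$ otherwise. If $q$ is the same in all cells, then (A2′) holds however $x$ and $\beta$ vary. The four possible observations have probabilities
$$x,\qquad(1-x)(1-\beta),\qquad(q-x)\beta,\qquad(1-q)\beta.$$

In the first specification, let $(x,\beta,q)=(1/8,5/7,19/40)$ in every cell. In the second, choose $(0,1/2,1/2)$ or $(1/4,1,1/2)$ with equal probabilities, independently across cells. All these laws satisfy (A3) with $g=1/4$. For a single subject, both specifications give the probabilities $(1/8,1/4,1/4,3/8)$.

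The two distributions of the sample thus agree whenever no cell contains two subjects. Their total variation distance is at most $n^2/(2N)$, which is below $1/3$ for large $N$. The AUC at $\tau$ is $(3-q)/(4-2q)$. It equals $101/122$ in the first case and $5/6$ in the second. These values differ by $1/183$, which proves the theorem. ∎

**Proof of Theorem 7.** (a) Under a product of continuous laws, $r$ independent points form an antichain with probability $1/r!$. Hence
$$P(w\ge r)\le\binom nr\frac{M^r}{r!}\le\Big(\frac{e^2Mn}{r^2}\Big)^r.$$
This is at most $4^{-r}$ when $r\ge2e\sqrt{Mn}$. Summing over $r$ bounds $E(w)$. The other claims follow from Theorems 1 and 3(d).

(b) Use the family $(p,\beta)$ from the proof of Theorem 4. Let $m$ be the least multiple of 4 with $m\ge n^{2/(d+2)}$. Divide the cube into equal cells indexed by $z\in\{1,\dots,m\}^d$. Put $a=\varepsilon/(dm+1)$ and
$$p^\circ(y)=\tfrac12+\varepsilon-2a(z_1+\dots+z_d)\qquad\text{for $y$ in cell $z$}.$$
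Adding a constant of absolute value at most $a$ in each cell keeps $p$ nonincreasing and within $\varepsilon$ of $1/2$.

Let $G=\{y_1\le1/4,\ y_2\ge3/4\}$. Outside $G$, put $p=p^\circ$ and $\beta=1$. In the cells of $G$, put $\beta=(3+\sigma_z)/4$ with independent uniform signs $\sigma_z$, and compare $p=p^\circ+a/3$ with $p=p^\circ+a\sigma_z$.

Given the markers, the cells are independent under both mixtures. As in (A.6), a cell with one subject has the same law under both. By joint convexity, a cell with $r\ge2$ subjects has Kullback–Leibler divergence at most $8ra^2$. The expected number of subjects in such cells is at most $n^2/m^d$. The total divergence is therefore at most $8a^2n^2/m^d\le\varepsilon^2$, and the total variation distance is below $1/10$.

The calculation leading to (A.5), with integrals in place of sums, shows that the derivative of $\gamma_1(t)$ with respect to $p$ in a direction $f$ is
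$$\int f(y)\{4(y_2-y_1)+O(\varepsilon)\}\,dy.$$
For small $\varepsilon$, the expression in braces is at least 1 on $G$, which has volume $1/16$. Under the first mixture, $\gamma_1(t)$ thus exceeds its value at $p^\circ$ by at least $a/48$. Under the second, (A.1) and the independence of the signs show that it differs from that value by $O(am^{-d/2})$ in mean.

For large $n$, the two targets are therefore at least $a/96$ apart with probability at least $9/10$. The probabilities of an error of at least $a/192$ under the two mixtures sum to at least $4/5$. Since $a$ has order $n^{-2/(d+2)}$, the proof is complete. ∎
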